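\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Prob}{{\sf P}}
\newcommand{\vol}{{\bf Vol}}

\begin{document}

\begin{center}
{\Large\bf How Much Calculus Does It Take to See\\[4pt] That Monte Carlo Fails on a Ball?}

\vskip .2in
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Very little: the exact sample sizes found by Polyak and Shcherbakov follow from the way volume scales, without evaluating any integral or knowing the volume of the $n$-dimensional ball.
\end{abstract}

\section{Introduction}

The plainest randomized method of optimization draws independent uniform points from the feasible set and reports the best value seen. Polyak and Shcherbakov~\cite{PS} showed that this Monte Carlo method needs exponentially many points even for a linear function on the Euclidean ball. Their main result, Theorem~1 in~\cite{PS}, gives the required number exactly, in terms of the incomplete beta function. Their Theorem~2 gives the corresponding number for two linear objectives. Both proofs import from~\cite{spher} the fact that the squared length of a projection of a uniform point in the ball has a beta distribution. All the difficulty lies in this beta law.

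Several routes to it are known. One may represent the uniform point through Gaussian and exponential variables~\cite{BGMN} and apply the relation between the gamma and beta distributions. One may change all $n$ variables to reach a Dirichlet distribution (Lemma~2.3 in~\cite{BGLR}) and take a marginal. For one objective it is enough to know the volume of a spherical cap, which Li~\cite{Li} obtains from a trigonometric integral and the gamma-function formula for the volume of a ball. The shortest route known to us is slicing: integrate the volumes of the sections of the cap, change the variable to get a beta integral, and divide by the volume of the ball. See Lemma~4 in~\cite{Sol} for a recent account of slicing a cap, and Theorem~6.82 in~\cite{Teo} for the whole ball.

The goal of this note is a proof in which nothing is left to compute. We generate the point in the ball by rejection from the enclosing cylinder. The two factors of the beta integrand are then the density of the proposal and the probability of accepting it, and both come from the same scaling law. The ratio that defines the incomplete beta function is the ratio that defines a conditional probability. For two objectives we bypass the beta law altogether, by showing that the successful points fill the same volume as a smaller ball.

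Both devices are old. Obtaining a beta variable by conditioning two independent power-law variables on their sum being at most one goes back to J\"ohnk~\cite{Johnk} and, in the form used here, to Berman; see Chapter~IX of~\cite{Devroye}. Our observation is that rejection from the cylinder is an instance of this procedure. The second device is the classical solution of the three-dimensional napkin ring problem~\cite{Devlin}, carried over to $\mathbb{R}^n$. None of the cited results is assumed below.

The size of the gain should be stated plainly. Compared with the routes through \cite{BGMN,BGLR,Li}, we dispense with the gamma function, auxiliary distributions, Jacobians and angles. Compared with bare slicing, the gain for one objective is small. Both arguments rest on Fubini's theorem and scaling, and ours is a rearrangement that absorbs the substitution and the normalization, not a different mechanism. The gain over slicing is larger for several objectives, where slicing leaves a multiple integral to be reduced and our arguments do not.

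Section~\ref{S:statement} fixes the setting and proves the two elementary facts we use. Section~\ref{S:ball} contains the theorems, and the last section sums up.

\section{Statement of the Problem}
\label{S:statement}

Throughout, $Q_k$ is the unit Euclidean ball in $\mathbb{R}^k$, $Q=Q_n$, and ${\cal U}(S)$ is the uniform distribution on a set~$S$. An accuracy $\delta\in(0,1)$ and a probability level $p\in(0,1)$ are fixed.

\subsection{A Motivating Example}

Suppose we want a point of $Q$ with $x_1\ge t=1-\delta$. With $e_1$ the first coordinate vector, every such point satisfies
$$
\|x-te_1\|^2=\|x\|^2-2tx_1+t^2\le 1-t^2=2\delta-\delta^2 .
$$
So these points lie in one half of a ball of radius $(2\delta-\delta^2)^{1/2}$; enclosing a cap in a small ball is a standard trick, cf.~\cite{Ball}. By the union bound, finding one with probability~$p$ takes at least $2p\,(2\delta-\delta^2)^{-n/2}$ uniform samples.

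Thus scaling alone explains the exponential growth. However, for $n=10$, $\delta=0.05$, $p=0.95$, this bound is about $2.2\cdot10^5$, whereas the true number is about $8.9\cdot 10^6$, see~\cite{PS}. We shall see that scaling also yields the true number.

\subsection{The Two Optimization Settings}

Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of $\xi\sim{\cal U}(Q)$.

\vskip .1in
{\bf I. Scalar Optimization:} Here $n\ge1$ and $g(x)=x_1$, whose maximum on $Q$ is~$1$. Any nonzero linear function reduces to this one by rotation and rescaling. A sample $\xi$ \emph{succeeds} if $g(\xi)\ge1-\delta$.

\vskip .1in
{\bf II. Multiobjective Optimization:} Here $n\ge2$ and $g(x)=(c_1^\top x,\,c_2^\top x)$ with orthonormal $c_1,c_2$, so that $g(Q)$ is the unit disk. A sample $\xi$ \emph{succeeds} if $g(\xi)$ is within $\delta$ of the boundary of the disk, that is, if $\|g(\xi)\|\ge1-\delta$.

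\vskip .1in
In both settings we ask: \emph{What is the least $N$, denoted by $N_{\min}$, for which some sample succeeds with probability at least~$p$?}

\subsection{Supporting Material}

The regularized incomplete beta function is, by definition,
\begin{equation}
\label{defI}
I(x;a,b)=\frac{\int_0^x s^{a-1}(1-s)^{b-1}\,{\rm d}s}{\int_0^1 s^{a-1}(1-s)^{b-1}\,{\rm d}s}\,,
\qquad 0\le x\le1,\quad a,b>0 .
\end{equation}
We use no identity for it.

\vskip .1in
{\bf Fact 1.} \emph{If $\zeta\sim{\cal U}(Q_k)$, then $\Prob\{\|\zeta\|^2\le s\}=s^{k/2}$ for $0<s\le1$.}

\vskip .05in
Indeed, dilation by $\sqrt s$ multiplies $k$-dimensional volume by $s^{k/2}$. The formula also holds for $k=0$, where $Q_0=\{0\}$ and $\zeta=0$.

\vskip .1in
{\bf Fact 2.} \emph{If one sample fails with probability $q\in(0,1)$, then $N_{\min}=\lceil\ln(1-p)/\ln q\rceil$.}

\vskip .05in
Indeed, all $N$ samples fail with probability $q^N$, and we require $q^N\le1-p$.

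\section{Main Results: Ball-Shaped Sets}
\label{S:ball}

\subsection{Scalar Optimization}

The following is Theorem~1 of~\cite{PS}, with the rounding implied there written out.

\begin{theorem}
\label{th:scalar}
Let $n\ge1$ and $p,\delta\in(0,1)$. The least number of independent uniform points of $Q$ for which the empirical maximum of $g(x)=x_1$ is at least $1-\delta$ with probability at least~$p$ equals
\begin{equation}
\label{Nmin}
N_{\min}=\left\lceil\frac{\ln(1-p)}{\ln\Bigl[\frac12+\frac12 I\bigl((1-\delta)^2;\frac12,\frac{n+1}{2}\bigr)\Bigr]}\right\rceil .
\end{equation}
\end{theorem}

\emph{Proof}
Draw $y\sim{\cal U}(Q_1)$ and $z\sim{\cal U}(Q_{n-1})$ independently, and accept the point $(y,z)$ if $\|z\|^2\le1-y^2$, that is, if it lies in~$Q$. The point is uniform on the cylinder $Q_1\times Q_{n-1}\supseteq Q$, so, given acceptance, it is distributed as~$\xi$.

By Fact~1, the variable $y^2$ has density $\frac12s^{-1/2}$ on $(0,1)$. By Fact~1 again, a point with $y^2=s$ is accepted with probability $(1-s)^{(n-1)/2}$. Hence, for $0\le x\le 1$,
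\begin{equation}
\label{bayes}
\Prob\{\xi_1^2\le x\}
=\frac{\Prob\{y^2\le x,\ \mbox{accepted}\}}{\Prob\{\mbox{accepted}\}}
=\frac{\int_0^x \frac12s^{-1/2}(1-s)^{(n-1)/2}\,{\rm d}s}{\int_0^1 \frac12s^{-1/2}(1-s)^{(n-1)/2}\,{\rm d}s}
=I\bigl(x;\tfrac12,\tfrac{n+1}2\bigr).
\end{equation}

A sample fails if $\xi_1<0$ or $0\le\xi_1<1-\delta$. Since $\xi_1$ is symmetric and has no atoms, these two events have probabilities $\frac12$ and $\frac12I\bigl((1-\delta)^2;\frac12,\frac{n+1}2\bigr)$. Fact~2 gives~\eqref{Nmin}. \qed

\vskip .1in
As a check, take $\delta=0.05$ and $p=0.95$. For $n=1$ the failure probability is $1-\delta/2$ and $N_{\min}=119$. For $n=3$ it is $1-\delta^2(3-\delta)/4$ and $N_{\min}=1624$. Both values agree with Table~1 in~\cite{PS}.

\subsection{Multiobjective Optimization}

The proof of the main theorem is now complete, and we turn to its companion, Theorem~2 of~\cite{PS}. Here no integral even has to be written down.

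\begin{theorem}
\label{th:two}
Let $n\ge2$ and $p,\delta\in(0,1)$. In Setting~II we have
$$
N_{\min}=\left\lceil\frac{\ln(1-p)}{\ln\bigl(1-(2\delta-\delta^2)^{n/2}\bigr)}\right\rceil .
$$
\end{theorem}

\emph{Proof}
After a rotation, write $x=(y,z)$ with $y=g(x)\in\mathbb{R}^2$ and $z\in\mathbb{R}^{n-2}$. Put $t=1-\delta$ and $r=\sqrt{1-t^2}$. Compare the set $R$ of successful points with the ball $rQ$:
$$
R=\bigl\{(y,z)\colon\ t^2\le\|y\|^2\le1-\|z\|^2\bigr\},\qquad
rQ=\bigl\{(y,z)\colon\ \|y\|^2\le r^2-\|z\|^2\bigr\}.
$$
Fix $z$. If $\|z\|>r$, both sections are empty. Otherwise they are an annulus and a disk of the same area $\pi(r^2-\|z\|^2)$. By Cavalieri's principle (or directly, if $n=2$),
$$
\vol(R)=\vol(rQ)=r^n\,\vol(Q).
$$
So a sample fails with probability $1-r^n=1-(2\delta-\delta^2)^{n/2}$, and Fact~2 applies. \qed

\vskip .1in
The proof shows that $\Prob\{\|g(\xi)\|^2\ge x\}=(1-x)^{n/2}$ for $0<x<1$. This is also the only property of the ball used in~\cite{PS} to find the mode and the expectation of the empirical maximum (Theorems~3 and~4 there).

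\bigskip
{\bf Any number of objectives:} The rejection argument proves, at no extra cost, the whole beta law that~\cite{PS} takes from~\cite{spher}.

\begin{theorem}
\label{th:beta}
Let $\xi\sim{\cal U}(Q)$, let $A\in\mathbb{R}^{m\times n}$ have rank $m$, $1\le m\le n$, and put $\rho=\xi^\top A^\top(AA^\top)^{-1}A\xi$. Then
$$
\Prob\{\rho\le x\}=I\bigl(x;\tfrac m2,\tfrac{n-m}2+1\bigr),\qquad 0\le x\le1 .
$$
\end{theorem}

\emph{Proof}
The matrix $A^\top(AA^\top)^{-1}A$ is an orthogonal projector of rank~$m$, so after a rotation $\rho=\xi_1^2+\dots+\xi_m^2$. Draw $(y,z)$ uniformly from $Q_m\times Q_{n-m}\supseteq Q$ and accept it if it lies in~$Q$. By Fact~1, the variable $\|y\|^2$ has density $\frac m2s^{m/2-1}$, and a point with $\|y\|^2=s$ is accepted with probability $(1-s)^{(n-m)/2}$. With these two factors, the ratio in~\eqref{bayes} becomes~\eqref{defI} with $a=\frac m2$ and $b=\frac{n-m}2+1$. \qed

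\section{Conclusions}

The exact Monte Carlo sample size on a ball comes from one scaling law applied twice: to the coordinate that the objective sees, and to the $n-1$ coordinates that it ignores. The second application also shows why the method fails. For the first coordinate to reach $1-\delta$, the others must fit into a ball of radius $(2\delta-\delta^2)^{1/2}$, and every added dimension multiplies the chance of this by that radius.

\end{document}
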